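# The Optimal Breakdown Point of Weighted Least Absolute Deviations for Sinusoidal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many outliers a least absolute deviations (LAD) fit of $p$ sinusoids with unknown frequencies can withstand, when the $n$ observations may be weighted in any way. Unweighted LAD breaks down under about $n/p^2$ outliers, and the classical tapers do no better, although trimming withstands about $n/p$. We prove that the best weighted LAD fit has breakdown number of exact order $1+n/(p\sqrt{\log 2p})$, uniformly in $n$ and $p$. The upper bound holds for every choice of weights. The lower bound is attained by an explicit taper that changes only an arbitrarily small fixed fraction of the record and keeps the weighted median structure of LAD. No separation of the frequencies is assumed. The main tool is a new weighted Nikolskii inequality, of optimal order, for sums of exponentials with arbitrary real frequencies.

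## 1 Introduction

Periodic structure in a time series is commonly described by the model
$$
y_t=\sum_{j=1}^p\bigl(A_j^0\sin(\theta_j^0t)+B_j^0\cos(\theta_j^0t)\bigr)+\varepsilon_t,\qquad t=1,\dots,n,
$$
with real amplitudes and with frequencies in $(0,\pi)$. Write $\mathcal S_p\subset\mathbb R^n$ for the set of noiseless signals of this form. Naik and Kundu (2026) fit the model by LAD, using weighted medians for the amplitudes and a search for the frequencies. They suggest choosing $p$ generously, and they report stable fits with up to 30% of the observations contaminated at random positions. This raises the question of how the worst-case resistance of LAD depends on $p$, and how far it can be improved without giving up weighted medians.

For a fixed linear design, LAD breaks down when a fitted signal can place half of its $\ell_1$ norm on the contaminated positions (He et al., 1990; Ellis and Morgenthaler, 1992; Mizera and Müller, 1999). For polynomials of degree $d$, the critical fraction has order $d^{-2}$ (Benyamini et al., 2012; Nakatsukasa and Townsend, 2021). Giloni et al. (2006) proposed choosing observation weights to maximize the breakdown point of a given design, and Giloni and Simonoff (2005) compared kernels for local polynomial LAD. Here the design depends on unknown frequencies, so one set of weights must serve all frequency configurations. The recovery guarantees of Fernandez-Granda et al. (2018) do not cover this situation, since they assume separated frequencies and randomly placed outliers.

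We therefore study the objective
$$
Q_w(f)=\sum_{t=1}^n w_t\,|y_t-f(t)|,\qquad f\in\mathcal S_p, \tag{1}
$$
where the weights $w_t\ge0$, not all zero, may depend on $n$ and $p$. Let $m(w)$ be the least number of outliers that can make the fit arbitrarily large. Our main result is
$$
\max_w\, m(w)\;\asymp\;1+\frac{n}{p\sqrt{\log 2p}}\qquad\text{for all }n,p\ge1, \tag{2}
$$
with absolute constants. Weighting thus removes almost all of the gap between unweighted LAD, of order $n/p^2$, and trimming, of order $n/p$. The remaining factor $\sqrt{\log p}$ cannot be removed.

The lower bound in (2) comes from a bound on the largest leverage of a sum of $k$ exponentials. With constant weights this leverage has order $k^2/n$ (Kós, 2008; Erdélyi, 2017); see Zhang (2026) for the related extrapolation problem. The continuous-time Gaussian bounds of Erdélyi et al. (2020) correspond to $k^{3/2}/n$ when their effective range is fitted into a record of length $n$. We construct weights with leverage $O(k\sqrt{\log 2k}/n)$ and show that this order is optimal. To our knowledge, neither bound in (2) was previously known.

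Section 2 defines breakdown, treats unweighted LAD, and states the upper bound for arbitrary weights. Section 3 constructs the optimal taper. Section 4 gives explicit examples, and Section 5 concludes. The three theorems are proved in the Appendix.

## 2 Background

This section reduces breakdown to a concentration problem and identifies the signals that concentrate. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are those of $\mathbb C^n$, and $wf$ denotes the pointwise product. The letters $c,C$ denote positive constants, absolute unless a dependence is indicated.

### 2.1 Breakdown of Weighted LAD Fits

The infimum of (1) need not be attained. We fix a tolerance $\tau>0$ and call $\hat f\in\mathcal S_p$ a *fit* if $Q_w(\hat f)\le\inf Q_w+\tau$. Following Donoho and Huber (1983), the *breakdown number* $m(w)$ is the least $m$ such that the fits to all data sets differing from $y$ in at most $m$ positions form an unbounded set. The breakdown point is $m(w)/n$. All bounds below hold for every $y$ and $\tau$. As in the algorithm of Naik and Kundu (2026), the amplitudes and the frequency gaps are unrestricted.

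Let $\mathcal T_k$ be the set of sequences $\sum_{j=1}^k c_je^{i\omega_jt}$ with $c_j\in\mathbb C$ and $\omega_j\in\mathbb R$. Define the largest leverage
$$
M_k(w)=\sup\bigl\{\|wf\|_\infty^2/\|wf\|_2^2:\ f\in\mathcal T_k,\ wf\ne0\bigr\}\le1 .
$$
The following lemma is the standard LAD criterion, in the form we need.

**Lemma 1.**

(a) If some $f$ in the closure of $\mathcal S_p$ satisfies $\sum_{t\in E}w_t|f(t)|>\sum_{t\notin E}w_t|f(t)|$, then $m(w)\le|E|$. In particular, $m(w)\le n$.

(b) Let $f^0\in\mathcal S_p$, and suppose that $y_t=f^0(t)+\varepsilon_t$ outside a set $E$ with $|E|\le1/(4M_{4p}(w))$. If $\tau\ge0$ and $f\in\mathcal S_p$ satisfies $Q_w(f)\le Q_w(f^0)+\tau$, then
$$
\|w(f-f^0)\|_1\le4\sum_{t\notin E}w_t|\varepsilon_t|+2\tau .
$$
In particular, $m(w)>1/(4M_{4p}(w))$ when all weights are positive.

*Proof.* (a) The inequality is strict, so we may assume $f\in\mathcal S_p$. Replace $y_t$ by $Rf(t)$ on $E$, where $R>0$. For the new data, $Q_w(Rf)\le R\sum_{t\notin E}w_t|f(t)|+\|wy\|_1$, while every $g$ satisfies $Q_w(g)\ge R\sum_{t\in E}w_t|f(t)|-\|wg\|_1$. Hence all fits tend to infinity with $R$.

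(b) The difference $g=f-f^0$ lies in $\mathcal T_{4p}$. Since $\|wg\|_2^2\le\|wg\|_\infty\|wg\|_1$, we have $\|wg\|_\infty\le M_{4p}(w)\|wg\|_1$. Thus $E$ carries at most a quarter of $\|wg\|_1$, and
$$
\tau\ge\sum_{t\notin E}w_t\bigl(|g(t)|-2|\varepsilon_t|\bigr)-\sum_{t\in E}w_t|g(t)|\ge\tfrac12\|wg\|_1-2\sum_{t\notin E}w_t|\varepsilon_t| .
$$
For the last claim, take $f^0=0$ and let $\varepsilon$ be the uncontaminated data. ∎

### 2.2 Limits of Sinusoidal Signals

**Lemma 2.** The closure of $\mathcal S_p$ contains every real polynomial of degree at most $2p-1$. It also contains $P(t)\,\mathbf 1\{t\equiv a \bmod q\}$ whenever $P$ is a real polynomial with $q(\deg P+1)\le p$.

*Proof.* Consider the linear recurrence with characteristic polynomial
$$
\prod_{j=1}^p(z^2-2z\cos\theta_j+1). \tag{3}
$$
For distinct $\theta_j\in(0,\pi)$, all its real solutions lie in $\mathcal S_p$. A solution with prescribed initial values depends continuously on the $\theta_j$. Hence, for arbitrary $\theta_j\in[0,\pi]$, all real solutions lie in the closure. For the first claim take (3) equal to $(z-1)^{2p}$. For the second, take it to be a multiple of $(z^q-1)^{2(\deg P+1)}$. ∎

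### 2.3 Breakdown of the LAD Estimator

We first record the baseline. It combines known arguments for polynomials and exponential sums.

**Theorem 1 (Unweighted LAD and Classical Tapers).** For $w\equiv1$,
$$
c\,(1+n/p^2)\le m(w)\le1+Cn/p^2 .
$$
The upper bound also holds, with $C$ depending on $\alpha\ge0$ and $D\ge1$, whenever $w_t/\min(t,n+1-t)^\alpha\in[1/D,D]$ for all $t$.

*Proof.* See the Appendix. ∎

Rescaling $w$ does not affect these bounds. The second statement therefore covers the Hamming ($\alpha=0$), Bartlett ($\alpha=1$), and Hann and Tukey ($\alpha=2$) windows, sampled at $t/(n+1)$.

### 2.4 Extension to Arbitrary Weights

The next result assumes no smoothness, symmetry or strict positivity of the weights.

**Theorem 2 (Universal Upper Bound).** For all $n$, $p$ and $w$,
$$
m(w)\le1+\frac{Cn}{p\sqrt{\log2p}} .
$$

*Proof.* See the Appendix. ∎

The mechanism is as follows. Under given weights, polynomials of degree $d$ can move their mass only up to a certain edge. If the edges for degrees $d$ and $2d$ are within a fraction $\delta$ of the record, some polynomial concentrates on a fraction $O(\sqrt\delta/d)$. There are about $\log p$ dyadic degrees, so $\delta=O(1/\log p)$ for one of them. The unused components then restrict that polynomial to an arithmetic progression of density about $d/p$.

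## 3 Proposed Methodology

The mechanism above suggests that a good taper should space the edges of all dyadic degrees evenly. We now construct a taper that attains the bound of Theorem 2.

### 3.1 The Optimal Taper

Fix $\gamma\in(0,1]$ and $k\ge1$, and put $L=2+\log k$. Define
$$
H(\eta)=\int_0^{|\eta|}\Bigl(2-\frac{\gamma}{2(1+v)}-\frac{\gamma}{2(1+v)^{1/L}}\Bigr)dv,\qquad
Z(x)=\int_{\mathbb R}e^{2x\eta-H(\eta)}\,d\eta .
$$
The taper is
$$
w_t^*=\min\Bigl\{1,\sqrt{\frac{2}{\gamma Z(x_t)}}\Bigr\},\qquad x_t=\frac{2t-n-1}{n}. \tag{4}
$$

We have $(2-\gamma)|\eta|\le H(\eta)\le2|\eta|$, and $H'(\eta)\to2$ as $\eta\to\infty$. It follows that $Z\ge1$, that $Z(x)$ is finite exactly when $|x|<1$, and that $Z(x)\le2/\gamma$ when $|x|\le1-\gamma$. Thus all the weights are positive, $w_t^*=1$ when $|x_t|\le1-\gamma$, and
$$
\frac1{Z(x_t)}\le (w_t^*)^2\le\frac{2}{\gamma Z(x_t)} . \tag{5}
$$

**Theorem 3 (Weighted Nikolskii Inequality).** For all $n,k\ge1$,
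$$
M_k(w^*)\le C_\gamma\,\frac{k\sqrt{\log2k}}{n}.
$$

*Proof.* See the Appendix. ∎

### 3.2 Breakdown and Recovery

**Corollary 1.** Let $w^*$ be the taper (4) with $k=4p$. Then
$$
m(w^*)\ge c_\gamma\Bigl(1+\frac{n}{p\sqrt{\log2p}}\Bigr),
$$
and (2) holds. Suppose also that $y_t=f^0(t)+\varepsilon_t$, with $f^0\in\mathcal S_p$, at all but $c_\gamma n/(p\sqrt{\log2p})$ positions. Then every fit satisfies
$$
\sum_{|x_t|\le1-\gamma}|\hat f(t)-f^0(t)|\le4\sum_t|\varepsilon_t|+2\tau .
$$
If $\varepsilon=0$, then $f^0$ is the unique minimizer of $Q_{w^*}$ in $\mathcal S_p$.

*Proof.* Combine Theorem 3 with Lemma 1(b), using $\tau=0$ for uniqueness. Fixing $\gamma=1/2$ and applying Theorem 2 gives (2). ∎

**Corollary 2.** The infimum of $M_k(w)$ over positive weights has order $\min\{1,k\sqrt{\log2k}/n\}$.

*Proof.* The upper bound is Theorem 3. For $k\ge4$, put $p=\lfloor k/4\rfloor$. Lemma 1(b) gives $1/(4M_k(w))<m(w)$, and Theorem 2 applies. For $k<4$, use $M_k(w)\ge1/n$. ∎

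### 3.3 Computational Considerations

The taper is computed once and does not depend on the data. The coordinate updates of Naik and Kundu (2026) keep their form. If $r_t^{(j)}$ is the residual without component $j$, the exact update of $A_j$ is a weighted median of
$$
\frac{r_t^{(j)}-B_j\cos(\theta_jt)}{\sin(\theta_jt)}\quad\text{with weights}\quad w_t^*|\sin(\theta_jt)|,
$$
where terms of weight zero are omitted. The update of $B_j$ is analogous, and the frequency search uses (1).

We do not claim that coordinate descent finds a global minimizer. Boundedness does not require one. By Lemma 1(b) with $f^0=0$, all iterates of a descent method started at the zero signal stay bounded under the contamination allowed in Corollary 1, whatever the size of the outliers.

## 4 Examples

We illustrate the two ends of the scale by exact calculations.

### 4.1 Unweighted LAD with Few Components

Let $U_{2p}$ be the Chebyshev polynomial of the second kind, with largest zero $x_*=\cos(\pi/(2p+1))$. By the classical theorem of Korkin and Zolotarev, $\operatorname{sgn}U_{2p}$ is orthogonal on $[-1,1]$ to all polynomials of lower degree. Applied to $P=U_{2p}/(x-x_*)$, this shows that $[x_*,1]$ carries exactly half of $\int_{-1}^1|P|$. Any longer end interval carries more than half. Lemmas 1 and 2 and Riemann sums give, for $w\equiv1$,
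$$
\limsup_{n\to\infty}\frac{m(w)}n\le\sin^2\frac{\pi}{4p+2}.
$$

| $p$ | 1 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Limiting breakdown point is at most | 25% | 4.96% | 2.03% | 0.56% | 0.15% |

With ten components, a burst covering 0.6% of a long record is enough to break the fit. This is consistent with good behavior under randomly placed outliers, because the burst lies at one end.

### 4.2 Comparison with Trimming

The signal $\sum_{j=1}^p\cos((2j-1)\pi t/(2p))$ vanishes unless $2p$ divides $t$. So $\lceil n/(4p)\rceil$ outliers can produce identical data from this signal and from the zero signal. No method can guarantee exact recovery beyond order $n/p$.

Trimming has breakdown number of at least this order. Suppose that $m$ observations are corrupted and that the $m$ largest absolute residuals are dropped from the unweighted objective. Comparison with the zero signal shows that a fit is bounded at all but $2m$ positions. If $2m<\lfloor n/(2p)\rfloor$, it is bounded at $2p$ consecutive positions, and the recurrence (3) bounds it everywhere. The factor $\sqrt{\log p}$ in (2) is therefore a cost of the weighted absolute loss, and is not forced by the model.

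## 5 Conclusion

The best breakdown point of weighted LAD for $p$ unrestricted sinusoids has order $1/(p\sqrt{\log p})$ in long records. It is attained by a taper that leaves most observations unchanged. Unweighted LAD has order $1/p^2$, and the classical tapers do not improve on this.

Our constants are not optimized, and we have not studied numerically how large $p$ must be for the taper to help. The sharp constant in (2) remains open. We also do not know whether the bound $\sin^2(\pi/(4p+2))$ is the exact limiting breakdown point of unweighted LAD.

## Appendix

### Proof of Theorem 1 (Unweighted LAD and Classical Tapers)

**Lower bound.** By Lemma 1(b), it suffices to show $M_k(1)\le Ck^2/n$, and we may assume $n\ge4k^2$. We use the power sum argument of Halász (1983) and Kós (2008). Halász's lemma gives, for each $N\ge1$, a polynomial $h$ of degree at most $N$ with $h(0)=1$, $h(1)=0$, and $|h|\le e^{2/N}$ on the unit circle.

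Take $N=\lfloor n/(2k)\rfloor$. For $f\in\mathcal T_k$ with frequencies $\omega_j$, write
$$
\prod_{j=1}^kh(ze^{-i\omega_j})=1+\sum_{l=1}^{kN}g_lz^l .
$$
This polynomial vanishes at each $e^{i\omega_j}$, so $f(s)=-\sum_lg_lf(s+l)$. Parseval's identity gives $\sum_l|g_l|^2\le e^{4k/N}-1\le Ck^2/n$. For $s\le\lceil n/2\rceil$ all the indices $s+l$ lie in the record, and Cauchy–Schwarz gives the bound. The other values of $s$ follow by reversing time.

**Upper bound.** Here constants may depend on $\alpha$ and $D$. Put $r=\lceil\alpha\rceil+2$, $d=\lceil p/r\rceil$, and $N=n/d^2$. If $d=1$, use $m(w)\le n$. Otherwise define
$$
P(t)=\Bigl(\frac{\sin d\phi}{d\sin\phi}\Bigr)^{2r},\qquad\sin^2\phi=\frac{t-1}n,\quad 0\le\phi\le\frac\pi2 .
$$
This is a polynomial in $t$ of degree $r(d-1)<p$. It satisfies $P(t)\ge(2/\pi)^{2r}$ for $t\le1+N$, and $0\le P(t)\le(N/(t-1))^r$ for $t>1$.

The weighted mass of $P$ on $t\le1+N$ is therefore at least $c(1+N)^{\alpha+1}$. For $K\ge1$, its mass on $t>1+KN$ is at most
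$$
C\sum_{l>KN}l^\alpha(N/l)^r\le C(1+N)^{\alpha+1}/K,
$$
as one sees by treating $KN\ge1$ and $KN<1$ separately. For a large constant $K$, Lemmas 1(a) and 2 apply with $E=\{t\le1+KN\}$. ∎

### Proof of Theorem 2 (Universal Upper Bound)

Since $m(w)\le n$, we may assume that $p$ exceeds an absolute constant. Let $\mu$ be the measure on $[0,1]$ with mass $w_t$ at $t/n$. All polynomials in this proof are real.

**Choice of degree.** Define the edge for degree $d$ by
$$
a(d)=\max\Bigl\{\int x|P|\,d\mu:\ \deg P\le d,\ \int|P|\,d\mu=1\Bigr\}.
$$
It is nondecreasing in $d$ and lies in $[0,1]$. Let $1/\delta$ be the number of powers of two in $[\sqrt p,p/4]$, so that $\delta\le C/\log p$. By telescoping, one such power $d$ satisfies $a(2d)\le a(d)+\delta$. Also $d^2\delta\ge1$.

Let $P$ attain $a(d)$, and put $d\nu=|P|\,d\mu$ and $b=a(d)+\delta\in(0,2]$. For every polynomial $R$ of degree at most $d$, the definition of $a(2d)$ gives $\int(x-b)|R|\,d\nu\le0$. Equivalently,
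$$
\int(x-b)_+|R|\,d\nu\le\int(b-x)_+|R|\,d\nu . \tag{6}
$$

**Concentration near the edge.** Put $I=\int(b-x)_+\,d\nu$. The probability measure $\nu$ has mean $b-\delta$, so $\int(x-b)_+\,d\nu=I-\delta$.

Apply (6) to the Chebyshev polynomial $R(x)=T_d(2x/b-1)$. We have $|R|\le1$ on $[0,b]$, and $R(x)\ge1+d^2(x-b)\ge2$ for $x\ge b+\delta$. Hence $2(I-2\delta)\le I$, that is, $I\le4\delta$.

Set $K=30$, $b'=b+K\delta$, and $J=[b-K\delta,b']\cap[0,1]$. Markov's inequality gives $\nu(J)\ge1-7/K$.

**Localization by a Fejér kernel.** On $[0,b']$ write $x=b'\cos^2(\phi/2)$, with $\phi=\phi(x)\in[0,\pi]$. Let $F_d\ge0$ be the Fejér kernel of degree $d$. It has integral $2\pi$ over a period and satisfies $F_d(v)\le\pi^2/((d+1)v^2)$ for $|v|\le\pi$. For $\omega\in[0,\pi]$ put
$$
R_\omega(x)=\frac{F_d(\phi-\omega)+F_d(\phi+\omega)}{2\pi},\qquad J_\omega=\{x\in J:\ |\phi(x)-\omega|\le K/d\}.
$$
Then $R_\omega$ is a polynomial in $x$ of degree at most $d$. For $x\in[0,b']$ it is nonnegative and $\int_0^\pi R_\omega(x)\,d\omega=1$.

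The distance from $\phi+\omega$ to $2\pi\mathbb Z$ is at least $|\phi-\omega|$. So the values of $\omega$ with $|\phi-\omega|>K/d$ contribute at most $\pi/K$ to this integral. Consequently
$$
\int_0^\pi\!\!\int_{J_\omega}|R_\omega|\,d\nu\,d\omega\ge\Bigl(1-\frac7K\Bigr)\Bigl(1-\frac\pi K\Bigr)\ge1-\frac{11}K .
$$
Beyond $b'$, inequality (6) gives
$$
\int_0^\pi\!\!\int_{x>b'}|R_\omega|\,d\nu\,d\omega\le\frac1{K\delta}\int_0^\pi\!\!\int(b-x)_+R_\omega\,d\nu\,d\omega=\frac I{K\delta}\le\frac4K .
$$
The total mass $\int_0^\pi\!\int|R_\omega|\,d\nu\,d\omega$ is thus at most $1+4/K$. Since $2(1-11/K)>1+4/K$, some $\omega$ satisfies
$$
\int_{J_\omega}|PR_\omega|\,d\mu>\int_{[0,1]\setminus J_\omega}|PR_\omega|\,d\mu . \tag{7}
$$
On $J$ we have $|dx/d\phi|=\sqrt{x(b'-x)}\le\sqrt{2K\delta}$. Hence $J_\omega$ is an interval of length at most $C\sqrt\delta/d$.

**Restriction to a progression.** Let $q=\lfloor p/(2d+1)\rfloor\ge p/(6d)$. Split both sides of (7) according to the residue of $t$ modulo $q$. The strict inequality persists for at least one residue $t_0$. By Lemma 2,
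$$
f(t)=(PR_\omega)(t/n)\,\mathbf 1\{t\equiv t_0\bmod q\}
$$
lies in the closure of $\mathcal S_p$. Lemma 1(a) applies with $E=\{t\equiv t_0\bmod q:\ t/n\in J_\omega\}$, and
$$
|E|\le1+\frac{n|J_\omega|}q\le1+\frac{Cn\sqrt\delta}p\le1+\frac{Cn}{p\sqrt{\log2p}} .\qquad∎
$$

### Proof of Theorem 3 (Weighted Nikolskii Inequality)

Put $\ell=\pi n$ and define $x_t=(2t-n-1)/n$ for all $t\in\mathbb Z$. Write $f\in\mathcal T_k$ as
$$
f(t)=\sum_{j=1}^kc_je^{-i\lambda_jx_t},
$$
with real $\lambda_j$ that are distinct modulo $\ell$. Let $\Lambda=\{\lambda_1,\dots,\lambda_k\}+\ell\mathbb Z$.

We will construct an $\ell$-periodic entire function of small norm that equals $1$ on $\Lambda$. Its Fourier coefficients express one value of $f$ as a linear combination of $f(1),\dots,f(n)$. Interpolation by $\bar\partial$ estimates with singular weights is a standard method; see Berndtsson and Ortega-Cerdà (1995). The work lies in constructing the singular weight when $\Lambda$ has clusters at many scales.

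Throughout, $z=\xi+i\eta$, and $\sigma$ is length measure on the real axis. Laplacians are taken in the sense of distributions. For an $\ell$-periodic set $X\subset\mathbb R$, we write $|X|_\ell$ for its measure in one period.

We use a parameter $\delta\in(0,1]$, chosen below to be of order $1/L$. We may assume $\ell\ge C_0k/\sqrt\delta$ for a large absolute constant $C_0$. Otherwise the theorem follows from $M_k\le1$.

**The potential of one frequency.**

**Lemma 3.** There is an integrable $\beta\ge0$, supported in $[-1,1]$, with the following property. Define $u_*=\beta$ on the real axis and
$$
u_*(z)=\frac{|\eta|}\pi\int\frac{\beta(\xi')}{|z-\xi'|^2}\,d\xi'\qquad(\eta\neq0).
$$
Then $u_*+\log|z|^2$ extends continuously to $\mathbb C$, and $-\Delta u_*\ge-C_1(1+|\xi|)^{-2}\sigma$ for some $C_1\ge1$.

*Proof.* Let $\beta$ be $-\log\xi^2$ multiplied by a smooth nonnegative cutoff that is supported in $[-1,1]$ and equals $1$ near $0$. The Poisson extension of $\log(1+\xi^{-2})$ to both half-planes is
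$$
u_0(z)=\log\frac{\xi^2+(|\eta|+1)^2}{|z|^2}.
$$
Here $-\Delta u_0$ is a point mass $4\pi$ at the origin minus $4(1+\xi^2)^{-1}\sigma$.

The difference $g=\beta-\log(1+\xi^{-2})$ is smooth, and it and its derivatives are $O((1+|\xi|)^{-2})$. The normal derivative of its Poisson extension is
$$
\frac1\pi\,\mathrm{p.v.}\!\int\frac{g(\xi')-g(\xi)}{(\xi'-\xi)^2}\,d\xi' .
$$
Splitting the integral at $|\xi'-\xi|=1$ shows that this is $O((1+|\xi|)^{-2})$. The Laplacian of $u_*-u_0$ is twice this normal derivative times $\sigma$. ∎

**Choice of radii.** We assign a scale to each frequency, so that the rescaled potentials place a bounded total density on the real axis.

**Lemma 4.** There are radii $r_\lambda\ge1$, for $\lambda\in\Lambda$, with $r_{\lambda+\ell}=r_\lambda$, such that
$$
U(\xi):=\sum_{\lambda\in\Lambda}\frac{r_\lambda}{(r_\lambda+|\xi-\lambda|)^2}\le\frac1{C_1}\qquad(\xi\in\mathbb R),
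$$
and such that $O=\bigcup_\lambda(\lambda-r_\lambda,\lambda+r_\lambda)$ satisfies $|O|_\ell\le Ck$.

*Proof.* Put $c_0=1/(4C_1)$. On $(0,\infty)^k$ consider
$$
\mathcal E(r)=\sum_{j,j'=1}^k\log\Bigl|\sin\frac{\pi(\lambda_j-\lambda_{j'}+i(r_j+r_{j'}))}\ell\Bigr|-2c_0\sum_{j=1}^kr_j .
$$
Since $|\sin z|\le e^{|\eta|}$, we have $\mathcal E(r)\le2(\pi k/\ell-c_0)\sum_j r_j$, and the coefficient is negative when $C_0$ is large. On bounded sets, the diagonal terms force $\mathcal E\to-\infty$ when some $r_j\to0$. So $\mathcal E$ has an interior maximum.

The partial fraction expansion of the cotangent gives
$$
\partial_\eta\log|\sin(\pi z/\ell)|=\sum_{l\in\mathbb Z}\frac{\eta}{|z+l\ell|^2}.
$$
Extend the maximizing radii periodically. The critical point equations then read
$$
\sum_{\lambda'\in\Lambda}\frac{r_\lambda+r_{\lambda'}}{(r_\lambda+r_{\lambda'})^2+(\lambda-\lambda')^2}=c_0\qquad(\lambda\in\Lambda). \tag{8}
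$$
The term $\lambda'=\lambda$ gives $r_\lambda\ge1/(2c_0)\ge1$.

Given $\xi$, choose $\lambda$ to minimize $r_\lambda+|\xi-\lambda|$. Each denominator in (8) is then at most $4(r_{\lambda'}+|\xi-\lambda'|)^2$. Hence $U(\xi)\le4c_0=1/C_1$.

Finally, let $P_r(\xi)=r/(\pi(r^2+\xi^2))$ and $V=\sum_{\lambda'}P_{r_{\lambda'}}(\cdot-\lambda')$. The function $V$ has integral $k$ over a period. By the semigroup property, (8) says that $(P_{r_\lambda}*V)(\lambda)=c_0/\pi$. For $|\xi-\lambda|<r_\lambda$ we have $P_{r_\lambda}(\lambda-\cdot)\le3P_{r_\lambda}(\xi-\cdot)$. So the Hardy–Littlewood maximal function of $V$ is at least $c_0/(3\pi)$ on $O$. The weak $(1,1)$ inequality on the circle gives $|O|_\ell\le Ck$. ∎

Define
$$
u(z)=\sum_{\lambda\in\Lambda}u_*\Bigl(\frac{z-\lambda}{r_\lambda}\Bigr).
$$
The distant terms are $O(\lambda^{-2})$, locally uniformly in $z$. Thus $u$ is nonnegative, $\ell$-periodic, continuous off $\Lambda$, and harmonic off the real axis. Near each $\lambda\in\Lambda$ it equals $-\log|z-\lambda|^2+O(1)$. By scaling and Lemmas 3 and 4,
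$$
-\Delta u\ge-C_1U\sigma\ge-\sigma . \tag{9}
$$

**The exceptional set.** The next step is an estimate of Marcinkiewicz integral type (Stein, 1970, Chapter I). It is the source of the square root.

**Lemma 5.** There is a nonempty closed $\ell$-periodic set $F\subset\mathbb R$ with $W:=|\mathbb R\setminus F|_\ell\le Ck/\sqrt\delta$ such that
$$
u(z)\le\delta|\eta|\quad\text{on}\quad\Gamma=\{z:\ \operatorname{dist}(\xi,F)\le2(1+|\eta|)\}.
$$

*Proof.* Let $K\ge10$ be a sufficiently large constant multiple of $\delta^{-1/2}$. Since $|O|_\ell<\ell$, each component $I$ of $O$ is a bounded interval. Each $\lambda\in I$ has $r_\lambda\le|I|/2$ and contributes at least $1$ to $\int_IU\le|I|$. Therefore
$$
\sum_{\lambda\in I}r_\lambda\le|I|^2/2 .
$$

Let $KI$ be the concentric open interval of length $K|I|$. For $\lambda\in I$ and $\xi\notin KI$, we have $|\xi-\lambda|\ge(K-1)|I|/2$. So the terms of $U$ with $\lambda\in I$ have total integral at most $2|I|/(K-1)$ outside $KI$. Define
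$$
F=\Bigl\{\xi\notin\bigcup_IKI:\ U(\xi)\le K^{-2}\Bigr\}.
$$
Summing over the components modulo $\ell$ and using Markov's inequality, we get
$$
W\le K|O|_\ell+\frac{2K^2}{K-1}|O|_\ell\le\frac{Ck}{\sqrt\delta}.
$$
This is less than $\ell$ when $C_0$ is large, so $F$ is nonempty.

Let $z\in\Gamma$, and let $\xi_0\in F$ be nearest to $\xi$. If $|\xi'-\lambda|\le r_\lambda$, then $|\xi_0-\xi'|\ge(K-2)r_\lambda\ge8r_\lambda\ge8$. Also $|\xi_0-\xi'|\le3|z-\xi'|+2$. Together these give
$$
r_\lambda+|\xi_0-\lambda|\le2|\xi_0-\xi'|\le12|z-\xi'| .
$$
If $\eta=0$, it follows that $z$ lies in no interval $[\lambda-r_\lambda,\lambda+r_\lambda]$, so $u(z)=0$. Otherwise the Poisson formula gives
$$
u(z)\le\frac{144\,|\eta|}{\pi}\,U(\xi_0)\int\beta\le\frac{C|\eta|}{K^2}\le\delta|\eta| .\qquad∎
$$

In particular, the closed set $\Gamma$ is disjoint from $\Lambda$. It contains every point with $|\eta|\ge W$.

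**Truncation of the potential.**

**Lemma 6.** There is an $\ell$-periodic function $\psi\le0$, continuous off $\Lambda$, such that $\psi=-u$ for $|\eta|\le1$, $\psi\ge-2$ on $\Gamma$, and
$$
\Delta\psi\ge-\sigma-\frac{C_2\delta}{1+|\eta|}\,\mathbf 1\{|\eta|\le2+W\}.
$$

*Proof.* Fix a smooth $\rho:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Put $G(v)=\int_0^v(1-\rho)$. Off the real axis define
$$
D=\frac u{|\eta|},\qquad q=\delta|\eta|\,G(D/\delta),
$$
and set $\psi=-u+\rho(|\eta|)\,q$, where the second term is zero for $|\eta|\le1$.

Since $0\le q\le u$, we have $\psi\le0$. On $\Gamma$, Lemma 5 gives $q=u$, so $\psi=-(1-\rho(|\eta|))u\ge-2\delta\ge-2$. For the same reason, $\psi=0$ when $|\eta|>2+W$.

It remains to estimate $\Delta(\rho q)$ for $\eta\ge1$; the lower half-plane is symmetric. The function $D$ is an integral of $|z-\xi'|^{-2}$ against a positive measure on the real axis. Hence $|\nabla D|\le2D/\eta$. Since $\eta D$ is harmonic, $\eta\Delta D+2\partial_\eta D=0$, and therefore
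$$
\Delta q=\frac\eta\delta\,G''(D/\delta)\,|\nabla D|^2 .
$$
Both $G'$ and $G''$ vanish beyond $2$. It follows that
$$
|\Delta q|\le C\delta/\eta,\qquad|\partial_\eta q|\le C\delta,\qquad 0\le q\le2\delta\eta .
$$
The derivatives of $\rho$ are supported in $[1,2]$, so $|\Delta(\rho q)|\le C_2\delta/(1+\eta)$. Combining this with (9) proves the lemma. ∎

**Subharmonicity.** Regard $H(\eta)$ as a function of $z$. Then
$$
\Delta H=2(2-\gamma)\sigma+\kappa+\frac{\gamma}{2L(1+|\eta|)^{1+1/L}},\qquad\kappa:=\frac\gamma{2(1+|\eta|)^2}.
$$
Take $\delta=\epsilon/L$ with $0<\epsilon\le1$. Then $3+W\le Ck\sqrt{L/\epsilon}$. Because $L=2+\log k$, this gives
$$
(3+W)^{1/L}\le C_3\,\epsilon^{-1/4}
$$
with $C_3$ absolute. Choose $\epsilon$, depending only on $\gamma$, so that $2C_2C_3\epsilon^{3/4}\le\gamma$. The first and third terms of $\Delta H$ then absorb the two negative terms in Lemma 6.

Fix $s\in\{1,\dots,n\}$ and put
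$$
\varphi(z)=H(\eta)-2x_s\eta+\psi(z).
$$
We have shown that $\varphi$ is subharmonic, with
$$
\Delta\varphi\ge\kappa,\qquad W\le C_\gamma k\sqrt L . \tag{10}
$$

**Solution of the $\bar\partial$ equation.** We use the one-variable case of Hörmander (1965, Theorem 2.2.1′). Let $\varphi$ be subharmonic on an open subset of $\mathbb C$, with $\Delta\varphi\ge\kappa$ for a positive continuous function $\kappa$. For every locally square integrable $g$, there is a solution of $\bar\partial v=g$ with
$$
\int|v|^2e^{-\varphi}\le4\int|g|^2e^{-\varphi}/\kappa, \tag{11}
$$
provided that the right side is finite.

The same statement holds on the cylinder $\mathbb C/\ell\mathbb Z$. To see this, substitute $\zeta=e^{2\pi iz/\ell}$ and add the harmonic function $\log|d\zeta/dz|^2$ to the weight. All area integrals below are over this cylinder.

Define the Lipschitz cutoff
$$
\chi(z)=\min\Bigl\{1,\Bigl(\frac{\operatorname{dist}(\xi,F)}{1+|\eta|}-1\Bigr)_+\Bigr\}.
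$$
It equals $1$ outside $\Gamma$, hence near $\Lambda$, and it vanishes when $\xi\in F$. Its gradient is at most $3/(1+|\eta|)$ and vanishes almost everywhere outside $\Gamma\cap\{\xi\notin F\}$.

Apply (11) with $g=\bar\partial\chi$. Since $\psi\ge-2$ on $\Gamma$,
$$
\int|v|^2e^{-\varphi}\le\frac{CW}\gamma\int_{\mathbb R}e^{2x_s\eta-H(\eta)}\,d\eta=\frac{CW}\gamma Z(x_s).
$$
The function $\Phi=\chi-v$ is entire and $\ell$-periodic. Near $\lambda\in\Lambda$, the function $v=1-\Phi$ is holomorphic, and $e^{-\varphi}$ is comparable to $|z-\lambda|^{-2}$. Finiteness of the integral forces $v(\lambda)=0$. Thus $\Phi=1$ on $\Lambda$. Using $\psi\le0$ for the term $v$, and the support of $\chi$ for the other term, we obtain
$$
\int|\Phi|^2e^{2x_s\eta-H(\eta)}\le\frac{CW}\gamma Z(x_s). \tag{12}
$$

**Conclusion.** Expand $\Phi$ in its Fourier series,
$$
\Phi(z)=\sum_{t\in\mathbb Z}h_te^{-iz(x_t-x_s)}.
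$$
By Parseval's identity on each horizontal line, the left side of (12) equals $\ell\sum_t|h_t|^2Z(x_t)$. For $t\notin\{1,\dots,n\}$ we have $|x_t|>1$ and $Z(x_t)=\infty$, so $h_t=0$.

The identities $\Phi(\lambda_j)=1$ now give $f(s)=\sum_{t=1}^nh_tf(t)$. By Cauchy–Schwarz and (12),
$$
\frac{|f(s)|^2}{Z(x_s)}\le\frac{CW}{\gamma\ell}\sum_{t=1}^n\frac{|f(t)|^2}{Z(x_t)} .
$$
Finally, (5), (10) and $\ell=\pi n$ yield
$$
(w_s^*)^2|f(s)|^2\le C_\gamma\frac{k\sqrt{\log2k}}n\,\|w^*f\|_2^2 .
$$
Since $s$ and $f$ were arbitrary, the theorem follows. ∎
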